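# On deterministic complexity of two-stage stochastic set cover problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-stage stochastic set cover problem of Shmoys and Swamy can be solved with relative accuracy $\kappa$ by Monte Carlo sampling, in time polynomial in the input length, $\kappa^{-1}$ and the cost ratio $\lambda$. We show that this task is equivalent, under deterministic quasi-polynomial reductions, to approximating the acceptance probability of an arbitrary Boolean circuit. Derandomizing it in quasi-polynomial time is therefore the same as derandomizing all of promise-BPP in quasi-polynomial time. This holds even when the elements occur independently with probabilities $1/2$ or $1$, every element lies in at most three sets, and $\lambda\le 2$. A deterministic algorithm that is subexponential in $\kappa^{-1}$ and quasi-polynomial in the input length would imply $\mathsf{NEXP}\not\subset\mathsf{P/poly}$. We also show that the random sample of the sample average approximation method can be replaced by an instance-independent one, computed deterministically in quasi-polynomial time, if and only if some language in $\mathsf E$ requires circuits of size $2^{\ell^{\Omega(1)}}$ on all large input lengths $\ell$.

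## 1 Introduction

We deal with the two-stage problem

$$
\operatorname*{Min}_{x\ge0}\ \Big\{f(x):=\sum_{S\in\mathfrak S}w_S^Ix_S+\mathbb E[F_A(x)]\Big\},\tag{1}
$$

where $F_A(x)$ denotes the optimal value of

$$
\operatorname*{Min}_{r\ge0}\ \sum_{S\in\mathfrak S}w_S^{II}r_S\quad\text{s.t.}\quad\sum_{S:e\in S}(x_S+r_S)\ge1,\ \ e\in A.\tag{2}
$$

The $m$ sets of the family $\mathfrak S$ cover a universe $U$ of $n$ elements, and the scenario $A$ is a random subset of $U$. The weights are rational, with $0<w_S^I\le w_S^{II}$, and $\lambda:=\max_S w_S^{II}/w_S^I$. The distribution of $A$ is specified by a *sampler*, that is, a Boolean circuit which turns uniformly distributed bits into a scenario. We write $L$ for the length of the input, sampler included, and $\mathsf{Opt}$ for the optimal value of (1). For $\kappa\in(0,1]$, a point $x\ge0$ is *$\kappa$-optimal* if $f(x)\le(1+\kappa)\mathsf{Opt}$.

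Shmoys and Swamy [16] gave a randomized algorithm which finds a $\kappa$-optimal point in time polynomial in $L\lambda/\kappa$. Nemirovski and Shapiro [13] showed that it is enough to draw polynomially many scenarios $A_1,\dots,A_N$ and solve the sample average approximation (SAA) problem

$$
\operatorname*{Min}_{x\ge0}\ \Big\{\hat f(x):=\sum_{S\in\mathfrak S}w_S^Ix_S+\frac1N\sum_{i=1}^NF_{A_i}(x)\Big\}\tag{3}
$$

(see also [2, 17]). All these results depend on random sampling. Deterministic substitutes for the sample, such as moment matching [9] and quasi-Monte Carlo points [15], have long been used in stochastic programming. It is natural to ask whether some deterministic method enjoys a comparable guarantee, at least for very simple distributions.

The known hardness results do not answer this question. Two-stage linear problems with fixed recourse are #P-hard when they have to be solved exactly or with exponentially small error [4, 8]. At polynomial accuracy, no result of this kind should be expected for (1), since sampling solves it.

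We determine the complexity in this remaining range, up to quasi-polynomial factors. A bound is *quasi-polynomial* in $T$ if it has the form $\exp(O(\log^aT))$ with a constant $a$. Let $C$ be a circuit with $\ell$ inputs and two-input NAND gates. Its size $s$ is the number of inputs and gates, and $\pi(C)$ is the fraction of $\xi\in\{0,1\}^\ell$ with $C(\xi)=1$. The *acceptance problem* is to distinguish $\pi(C)\ge2/3$ from $\pi(C)\le1/3$. It is complete for promise-BPP, the class of promise problems solvable by randomized polynomial time algorithms with bounded error.

If arbitrary samplers are allowed, the acceptance problem reduces to (1) trivially, because the sampler can run $C$. We show that it reduces to (1) even when the distribution carries no information. Call an instance *elementary* if:

- its scenarios are $A(\xi)=U_0\cup\{e_i:\xi_i=1\}$, where $U=U_0\cup\{e_1,\dots,e_\ell\}$ and $\xi$ is uniform on $\{0,1\}^\ell$ (the sampler is the map $\xi\mapsto A(\xi)$);
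- every element belongs to at most three sets;
- $\lambda\le2$.

In section 2 we reduce (1) to the acceptance problem. Section 3 contains the main result, a reduction in the opposite direction that produces elementary instances. In section 4 we characterize the existence of deterministic scenario generators. Section 5 treats unit weights and continuous distributions.

## 2 Removing randomness from the SAA method

Put $c(x):=\sum_Sw_S^Ix_S$ and $D_A(x):=F_A(0)-F_A(x)$. Whatever is not bought in the first stage can be bought in the second. Hence

$$
0\le D_A(x)-D_A(x')\le\sum_Sw_S^{II}(x_S-x'_S)\qquad\text{for }0\le x'\le x,\tag{4}
$$

and in particular $0\le D_A(x)\le\lambda c(x)$. Optimal solutions of (1) and (3) lie in $[0,1]^m$, and we let $x^*$ be an optimal solution of (1).

If every scenario is empty, then $x=0$ is the only optimal solution of (1) and of every SAA problem, so we disregard this case. Some element then occurs with probability at least $2^{-L}$, whence $\delta:=2^{-L}\min_Sw_S^I\le\mathsf{Opt}$. Define

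$$
\bar c(x):=c(x)+\delta,\qquad \Delta(x):=f(x)-f(0),\qquad\hat\Delta(x):=\hat f(x)-\hat f(0),\qquad\eta:=\kappa/22,
$$

and note that $\bar c(x)\le2f(x)$. A sample is *accurate* if $|\hat\Delta(x)-\Delta(x)|\le\eta\,\bar c(x)$ for all $x\in[0,1]^m$. The following lemma is a routine SAA estimate (cf. [2, 13]).

**Lemma 1** *(i) If the sample is accurate, every optimal solution of (3) is $\kappa$-optimal. (ii) There is a finite set $X\subset[0,1]^m$, whose points have bit length polynomial in $L$ and $\log\kappa^{-1}$, such that a sample is accurate whenever $|\hat\Delta(x)-\Delta(x)|\le\eta\,c(x)$ for all $x\in X$. (iii) A random sample of size polynomial in $L\lambda/\kappa$ is accurate with probability at least $0.95$.*

**Proof.** If $\hat x$ solves (3) for an accurate sample, then
$$f(\hat x)-\mathsf{Opt}\le\eta\bar c(\hat x)+\eta\bar c(x^*)\le2\eta\,(f(\hat x)+\mathsf{Opt}).$$
This gives (i).

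Let $X$ be the grid in $[0,1]^m$ whose mesh is the largest power of $1/2$ not exceeding $\eta\delta/\sum_Sw_S^{II}$. By (4), rounding $x$ down to $X$ decreases every $D_A(x)$ by a number in $[0,\eta\delta]$. The difference $\Delta(x)-\hat\Delta(x)$ is the sample mean of $D_A(x)$ minus its expectation, so (ii) follows.

By Hoeffding's inequality, the condition in (ii) fails at a given point with probability at most $2\exp(-2N\eta^2/\lambda^2)$. A union bound over $X$ proves (iii). ∎

A reduction to the acceptance problem now follows by fixing the random bits one at a time, a technique used for general search problems by Goldreich [6].

**Proposition 1** *If the acceptance problem has a deterministic polynomial (respectively, quasi-polynomial) time algorithm, then a $\kappa$-optimal solution of any instance of (1) can be found deterministically in time polynomial (respectively, quasi-polynomial) in $L\lambda/\kappa$.*

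**Proof.** As is well known, estimating $\pi(C)$ within $\varepsilon$ reduces to the acceptance problem in time polynomial in $s/\varepsilon$. One applies it to circuits that compare an empirical frequency with various thresholds.

Let two bit strings $\omega,\omega'$ generate two samples of the size given in Lemma 1(iii). Denote by $\hat x,\hat x'$ the solutions of the two SAA problems returned by a fixed polynomial time linear programming algorithm, and by $\hat\Delta,\hat\Delta'$ the corresponding functions. A circuit of polynomial size can test whether

$$
\hat\Delta'(\hat x)-\hat\Delta'(\hat x')\le2\eta\,\big(\bar c(\hat x)+\bar c(\hat x')\big).\tag{5}
$$

If both samples are accurate, then $|\hat\Delta'-\hat\Delta|\le2\eta\bar c$ and $\hat\Delta(\hat x)\le\hat\Delta(\hat x')$, so (5) holds. The test therefore accepts with probability at least $0.9$.

Fix the bits of $\omega$ in turn. At each step estimate the two conditional acceptance probabilities within $1/(20|\omega|)$, and take the bit with the larger estimate. For the resulting $\omega$, inequality (5) holds for at least $80\%$ of the strings $\omega'$. One of these strings generates an accurate sample, and for it

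$$
\Delta(\hat x)\le\hat\Delta'(\hat x')+3\eta\bar c(\hat x)+2\eta\bar c(\hat x')\le\Delta(x^*)+\eta\bar c(x^*)+3\eta\bar c(\hat x)+2\eta\bar c(\hat x').
$$

By Lemma 1(i), $\bar c(\hat x')\le4\,\mathsf{Opt}$. Consequently $(1-6\eta)f(\hat x)\le(1+10\eta)\mathsf{Opt}$, and $\hat x$ is $\kappa$-optimal. ∎

## 3 Hardness of relative near optimality

Our main result is a converse of Proposition 1.

**Theorem 1** *In the following statements all algorithms are deterministic.*

*(i) A $\kappa$-optimal solution of every elementary instance can be found in time quasi-polynomial in $L/\kappa$ if and only if the acceptance problem can be solved in quasi-polynomial time. In that case all instances of (1) can be solved in time quasi-polynomial in $L\lambda/\kappa$.*

*(ii) If elementary instances can be solved in time polynomial in $L/\kappa$, then the acceptance problem can be solved in time $s^{O(\log s)}$. For each fixed $j$, it can then be solved in polynomial time on circuits of depth at most $(\log s)^j$.*

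*(iii) Suppose that for every $\varepsilon>0$ elementary instances can be solved in time $\exp(\kappa^{-\varepsilon})$ multiplied by a quasi-polynomial in $L$. Then $\mathsf{NEXP}\not\subset\mathsf{P/poly}$.*

Thus sampling plays the same role in problem (1) as it does in randomized computation at large. The theorem does not say that fast deterministic algorithms are impossible. It says that one for elementary instances would derandomize every other problem in promise-BPP as well. It has two limitations. We do not know whether the reduction can be made polynomial for circuits of arbitrary depth, and we claim no hardness for a fixed $\kappa$.

Let us indicate the difficulty. The second stage problem has to evaluate the circuit. Exact solution of covering linear programs is P-complete [18], but a gate-by-gate encoding allows the error to double at each level, so the answer is visible only at accuracy exponentially small in the depth. We need an encoding in which errors are not amplified. It is obtained from a game against chance, based on the sum-check protocol [12] in the form developed for circuits in [7]. Fortnow and Lund [5] simulated polynomial time by such games with quasi-polynomially many states, and their connection with linear programming goes back to Condon [3]. What we need in addition is a polynomial bound on the total "load" of the game, and a covering formulation whose conditioning is governed by that load.

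The rest of this section proves the theorem. A *network* is an acyclic directed graph with a root and three types of nodes:

- $2\ell+2$ *leaves*, with values $0$, $1$, $\xi_i$ and $1-\xi_i$ for $i=1,\dots,\ell$;
- *choice nodes*, whose value is the maximum of the values of their successors;
- *chance nodes*, whose value is the average of the values of two, possibly equal, successors.

Let $V_g(\xi)\in[0,1]$ be the value of node $g$, and $V(\xi)$ the value of the root. A *policy* selects one successor at each choice node. It defines a random walk from the root to a leaf, and $V(\xi)$ is the largest attainable expected value of that leaf. Let $\omega_g^*$ be the maximum, over all policies, of the probability that the walk visits $g$. The *load* of the network is $\Omega:=\sum_g\omega_g^*\ge1$. The numbers $\omega_g^*$ can be computed in polynomial time by backward induction.

**Lemma 2** *Given a circuit $C$ of size $s$, one can construct a network and a number $\gamma\in(0,1)$ such that $\gamma^{-1}\le s^{O(1)}$, $\Omega\le s^{O(1)}$ and*

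$$
V(\xi)=1-\gamma+\gamma\,C(\xi),\qquad\xi\in\{0,1\}^\ell.\tag{6}
$$

*The construction takes time $s^{O(\log s)}$. For fixed $j$, it takes polynomial time if the depth of $C$ is at most $(\log s)^j$.*

**Proof.** We may assume that $s\ge4$ and that the depth $d$ is at least 1. Logarithms in this proof are binary. Choose the following parameters:

- $q$ is the smallest power of two with $q\ge20d\log^2s$;
- $h$ is the largest power of two with $h\le\max\{2,\log s/\log q\}$;
- $k:=\lceil\log s/\log h\rceil$.

Then

$$
h\le\log s,\qquad k\le2\log s,\qquad s\le h^k\le hs,\qquad q^h\le s^{O(1)}.\tag{7}
$$

Let $\mathbb F$ be the field with $q$ elements, and let $H\subset\mathbb F$ have $h$ elements.

*Polynomials.* Identify the vertices of $C$ with distinct points of $H^k$, and let $C_v(\xi)\in\{0,1\}\subset\mathbb F$ be the value computed at vertex $v$. Inputs have depth 0. For $v\in H^k$, let $\Lambda_v$ be the polynomial of degree less than $h$ in each of $k$ variables which equals 1 at $v$ and 0 at the other points of $H^k$. Write $v',v''$ for the two predecessors of a gate $v$, and put

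$$
P_t(u):=\sum_{\operatorname{depth}(v)\le t}C_v(\xi)\Lambda_v(u),\qquad W_t(u,u',u''):=\sum_{\operatorname{depth}(v)=t}\Lambda_v(u)\Lambda_{v'}(u')\Lambda_{v''}(u''),
$$

the second for $t\ge1$. Fix $o\in H^k$ and define

$$
G_t(u,u',u''):=\Lambda_o(u')\Lambda_o(u'')P_{t-1}(u)+W_t(u,u',u'')\big[1-P_{t-1}(u')P_{t-1}(u'')\big].\tag{8}
$$

Since $C_v=1-C_{v'}C_{v''}$ at every gate, we have $P_t(u)=\sum_{u',u''\in H^k}G_t(u,u',u'')$ for all $u\in\mathbb F^k$. The degree of $G_t$ in each coordinate of $(u',u'')$ is at most $2h-2$. Note that $\Lambda_o$ and $W_t$ do not depend on $\xi$.

*The game.* A player defends a claim which changes from round to round. Any violation of the rules ends the game with payoff 0. The game has phases $t=d,\dots,1$, and phase $t$ begins with a claim "$P_t(u)=a$". Initially $u$ is the output vertex and $a=1$. A phase consists of three steps.

(1) The $2k$ coordinates of $(u',u'')$ are fixed one per round. Before each round, the claim is that the sum of $G_t$, with the unfixed coordinates running over $H$, equals $a$. The player names a univariate polynomial $R$ of degree at most $2h-2$ with $\sum_{b\in H}R(b)=a$. Then $\tau$ is drawn uniformly from $\mathbb F$, the next coordinate is set to $\tau$, and $a$ is replaced by $R(\tau)$.

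(2) The claim now reads "$G_t(u,u',u'')=a$". The player names $a_1,a_2,a_3$ which yield $a$ when substituted in (8) for the values of $P_{t-1}$ at $u^1:=u$, $u^2:=u'$, $u^3:=u''$. The new claim is that $P_{t-1}(u^i)=a_i$ for $i=1,2,3$.

(3) For $l=1,\dots,k$, the player names polynomials $R_1,R_2,R_3$ of degree less than $h$ with $R_i(u^i_l)=a_i$. Then $\tau$ is drawn uniformly from $\mathbb F$, the $l$-th coordinate of all three points is set to $\tau$, and each $a_i$ is replaced by $R_i(\tau)$. After these rounds the three points coincide, and the rules require $a_1=a_2=a_3$. This leaves a single claim about $P_{t-1}$.

After phase 1 the claim is "$P_0(u)=a$". Now $k$ final rounds are played as in step (3), but with one point and with $\tau$ uniform on $H$. At the end $u\in H^k$, so $P_0(u)$ is either an input bit or 0. The payoff is 1 if the last claim is true and 0 otherwise. It is thus one of the leaf values $0,1,\xi_i,1-\xi_i$.

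*Value of the game.* If $C(\xi)=1$, the initial claim is true. By always naming the correct polynomials and values, the player keeps it true and receives 1.

Suppose that $C(\xi)=0$, so the initial claim is false. In a round of step (1) or (3) that starts with a false claim, a legal move contains a polynomial different from the correct one. The claim can then become true for at most $2h-2$ values of $\tau$ in step (1), and for at most $h-1$ values in step (3). Step (2) and the merging of the three claims cannot turn a false claim into a true one. By (7), the claim becomes true during the $d$ phases with probability at most $5dkh/q\le1/2$.

In a final round, the named and the correct polynomial have degree less than $h$. If they are different, they differ at some point of $H$, so a false claim stays false with probability at least $1/h$. The expected payoff is therefore at most $1-\gamma$, where $\gamma:=h^{-k}/2$.

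*The network.* Draw each $\tau$ by successive tosses of a fair coin, and take the states of the game as nodes. A state has two parts:

- its *position* consists of a counter of the moves and tosses made so far, the current points (at most $3k$ field elements), and the outcomes of the tosses in the current round;
- its *data* consist of the claimed values and the polynomials named in the current round (at most $3h+3$ field elements).

The graph does not depend on $\xi$. Since $\gamma$ is a power of $1/2$, a chain of $\log\gamma^{-1}$ chance nodes has value $1-\gamma$. Let the root be a choice between this chain and the initial state of the game. Then (6) holds.

The number of nodes and the construction time are $q^{O(k+h)}s^{O(1)}$. By (7), this is $s^{O(\log s)}$. If $d\le(\log s)^j$, then $\log q=O(\log\log s)$ and $\log h\ge\frac12\log\log s$ for large $s$. In that case $k\log q=O(\log s)$ and the bound is polynomial.

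It remains to bound the load. As long as the game lasts, its position is determined by the coin tosses alone. Thus $\omega_g^*$ is at most the probability that the tosses produce the position of $g$. For each value of the counter, these probabilities sum to at most 1 over all positions. The counter takes $O(dk\log q)$ values, each position carries at most $q^{3h+3}$ states, and there are $O(s)$ other nodes. Hence $\Omega\le q^{3h+3}\,O(dk\log q)+O(s)\le s^{O(1)}$. ∎

The next lemma turns a network into a covering problem in which one first stage variable faces a newsvendor problem with demand $V(\xi)$.

**Lemma 3** *Given a network with $M$ nodes and load $\Omega$, one can construct in polynomial time an elementary instance, a set $S_0\in\mathfrak S$, and an affine function $\beta$ with $0\le\beta(\xi)\le20\,\Omega$ on $\{0,1\}^\ell$, with the following property. For all $\xi\in\{0,1\}^\ell$ and $x\ge0$, writing $x_0:=x_{S_0}$,*

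$$
c(x)+F_{A(\xi)}(x)\ \ge\ \beta(\xi)+\tfrac12x_0+[V(\xi)-x_0]_+,\tag{9}
$$

*with equality if $x_S=0$ for all $S\ne S_0$. The weights are at most $20\,\Omega$ and are multiples of $1/K$, where $K\le2M$ is a power of two.*

**Proof.** Let $K$ be the smallest power of two with $K\ge M$, and let $\omega_g$ be the smallest positive multiple of $1/K$ with $\omega_g\ge\omega_g^*$. Then $\sum_g\omega_g\le\Omega+1\le2\Omega$.

We describe the sets by their total purchases $x_S+r_S$, and the elements by their covering constraints. Each node $g$ gets five sets, with total purchases $y_g,\bar y_g,z_g,z_g',\bar z_g$, and four constraints

$$
y_g+\bar y_g\ge1,\qquad z_g+\bar z_g\ge1,\qquad z_g'+\bar z_g\ge1,\qquad z_g+z_g'+\bar y_g\ge1.\tag{10}
$$

These four constraints are said to be *charged* to $g$. The remaining constraints are as follows.

- For a choice node $g$ and each of its successors $a$: $\ y_g+\bar y_a\ge1$.
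- For a chance node $g$ with successors $a,b$: $\ z_a+z_b'+\bar y_g\ge1$. This constraint is charged to $g$.
- For the leaf $g$ with value 1: $\ y_g\ge1$.
- For the leaves $a$ and $b$ with values $\xi_i$ and $1-\xi_i$: $\ y_a+y_b\ge1$ and $y_a\ge\xi_i$. The latter constraint is the random element $e_i$, and it is charged to $b$.
- For the root $\varrho$ and one more set $S_0$: $\ x_0+r_{S_0}+\bar y_\varrho\ge1$.

Every constraint involves at most three sets, and at most five constraints are charged to any node.

Put $w_{S_0}^I:=1/2$ and $w_{S_0}^{II}:=1$. For $S\ne S_0$, let $w_S^I=w_S^{II}$ be the sum, over the charged constraints in which $S$ appears, of $2\omega_g$, where $g$ is the node to which the constraint is charged. By (10) these weights are positive. The instance is elementary, and its weights are as stated.

Consider a feasible solution for the scenario $A(\xi)$. The *surplus* of a constraint is its left-hand side minus its right-hand side. Let $\sigma_g\ge0$ be the total surplus of the constraints charged to $g$. By the choice of the weights, the cost of all sets other than $S_0$ equals

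$$
\beta(\xi)+\Pi,\qquad\Pi:=2\sum_g\omega_g\sigma_g\ge0.\tag{11}
$$

Here $\beta(\xi)$ is the sum of the right-hand sides of the charged constraints, each multiplied by its factor $2\omega_g$. Thus $\beta$ is affine and $0\le\beta(\xi)\le20\,\Omega$.

Let $s_1,\dots,s_4$ be the surpluses of the constraints (10). Then

$$
1-\bar y_g=y_g-s_1,\qquad2z_g=y_g+s_4+s_2-s_3-s_1,\qquad2z_g'=y_g+s_4+s_3-s_2-s_1.
$$

With $\tilde y_g:=y_g-\sigma_g$, it follows that

$$
\min\{1-\bar y_g,\ 2z_g,\ 2z_g'\}\ge\tilde y_g.\tag{12}
$$

We now bound $y_g$ from below at each type of node.

- At a choice node, $y_g\ge1-\bar y_a\ge\tilde y_a$ for every successor $a$.
- At a chance node, $y_g\ge1-\bar y_g\ge z_a+z_b'-\sigma_g\ge\frac12(\tilde y_a+\tilde y_b)-\sigma_g$.
- At the leaves with values $0$, $1$ and $\xi_i$, we have $y_g\ge V_g(\xi)$.
- At the leaf $b$ with value $1-\xi_i$, we have $y_b\ge1-\xi_i-(y_a-\xi_i)\ge V_b(\xi)-\sigma_b$.

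Take a policy which selects a successor of maximal value at every choice node. The above inequalities show that $\tilde y_g-V_g(\xi)\ge-2\sigma_g$ at a leaf. At any other node, $\tilde y_g-V_g(\xi)$ is at least the expectation of the same quantity at the next node of the walk, minus $2\sigma_g$. The walk visits $g$ with probability at most $\omega_g$, so summation along the walk gives $\tilde y_\varrho\ge V(\xi)-\Pi$.

The constraint at the root and (12) now imply $r_{S_0}+\Pi\ge V(\xi)-x_0$. Also $r_{S_0}+\Pi\ge0$. Together with (11), this proves (9).

Finally, suppose that $x_S=0$ for $S\ne S_0$. Buy in the second stage

$$
y_g=V_g(\xi),\quad\bar y_g=1-y_g,\quad z_g=z_g'=y_g/2,\quad\bar z_g=1-z_g,\quad r_{S_0}=[V(\xi)-x_0]_+ .
$$

This solution is feasible and has $\Pi=0$, so equality holds in (9). ∎

Apply Lemma 3 to the network of Lemma 2, and put

$$
\theta:=1-\gamma/2,\qquad\kappa_C:=\frac{\gamma}{300\lceil\Omega\rceil}\ge s^{-O(1)}.
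$$

For use in section 4, we allow a nonuniform distribution of $\xi$ in the next lemma.

**Lemma 4** *Let $\xi$ have any distribution on $\{0,1\}^\ell$, and let $p:=\mathsf{Prob}\{C(\xi)=1\}$. If $p\ge2/3$, every $\kappa_C$-optimal solution of the constructed instance has $x_0>\theta$. If $p\le1/3$, every such solution has $x_0<\theta$.*

**Proof.** By (6) and (9), $f(x)\ge\mathbb E[\beta(\xi)]+\varphi(x_0)$, where

$$
\varphi(x_0):=\tfrac12x_0+p\,[1-x_0]_++(1-p)\,[1-\gamma-x_0]_+.
$$

Equality holds when the other coordinates of $x$ vanish. Hence $f(x)-\mathsf{Opt}\ge\varphi(x_0)-\min\varphi$ and $\mathsf{Opt}\le f(0)\le21\,\Omega$.

The slope of $\varphi$ is $-1/2$ on $[0,1-\gamma]$, it is $1/2-p$ on $[1-\gamma,1]$, and it is $1/2$ afterwards. If $p\ge2/3$ and $x_0\le\theta$, then $\varphi(x_0)-\varphi(1)\ge\gamma/12$. If $p\le1/3$ and $x_0\ge\theta$, then $\varphi(x_0)-\varphi(1-\gamma)\ge\gamma/12$. In both cases $f(x)-\mathsf{Opt}\ge\gamma/12>\kappa_C\mathsf{Opt}$. ∎

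**Proof of Theorem 1.** By Lemmas 2–4, the acceptance problem for $C$ is decided by one coordinate of any $\kappa_C$-optimal solution of an elementary instance. Here $\kappa_C^{-1}\le s^{O(1)}$. The instance is constructed in time $s^{O(\log s)}$, and in polynomial time if the depth of $C$ is at most $(\log s)^j$. This proves (ii) and the "only if" part of (i). The rest of (i) is Proposition 1.

Under the assumption of (iii), the same reduction solves the acceptance problem in time $2^{O(s^\varepsilon)}$ for every $\varepsilon>0$. The same bound then holds for estimating $\pi(C)$ within any fixed additive error. Impagliazzo, Kabanets and Wigderson [10] proved that the existence of such algorithms implies $\mathsf{NEXP}\not\subset\mathsf{P/poly}$. ∎

## 4 Deterministic scenario generation

A Monte Carlo sample is drawn without looking at the sets or the weights. Let us ask for a deterministic sample with the same property.

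A *scenario generator* is a deterministic algorithm which, given $L$, outputs a list $\zeta^1,\dots,\zeta^N\in\{0,1\}^L$. For an instance of length at most $L$, the scenario $A_i$ is obtained by feeding the first bits of $\zeta^i$ to the sampler. The generator is *valid* for a class of instances if the following holds for every $L$: for each instance in the class with length and ratio $\lambda$ at most $L$, every optimal solution of (3) is $(1/L)$-optimal. Recall that $\mathsf E$ is the class of languages decidable in time $2^{O(\ell)}$ on inputs of length $\ell$.

**Theorem 2** *The following statements are equivalent.*

*(a) Some generator running in time quasi-polynomial in $L$ is valid for elementary instances.*

*(b) Some generator running in time quasi-polynomial in $L$ is valid for all instances.*

*(c) For some $\varepsilon>0$, a language in $\mathsf E$ requires circuits of size at least $2^{\ell^\varepsilon}$ for all large input lengths $\ell$.*

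*If (c) holds with $2^{\varepsilon\ell}$ in place of $2^{\ell^\varepsilon}$, then some polynomial time generator is valid for all instances.*

At present it is not known even whether $\mathsf E$ requires circuits of superlinear size. A guarantee like that of [13] for any instance-independent deterministic scenario generation method would therefore be a major advance in circuit complexity.

**Proof.** Clearly (b) implies (a).

Assume (a). Let $L(s)=s^{O(\log s)}$ be an explicit upper bound on $s$, on $\kappa_C^{-1}$ and on the length of the instance of section 3, for all circuits $C$ of size at most $s$. Run the generator on $L(s)$.

We claim that every such circuit with $\ell$ inputs and $\pi(C)\ge2/3$ accepts the $\ell$-bit prefix of some listed string. Otherwise Lemma 4, applied to the empirical distribution, shows that the optimal solutions of (3) have $x_0<\theta$. Applied to the uniform distribution, it shows that these solutions are not $\kappa_C$-optimal for (1). This contradicts validity.

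Choose an integer $a\ge 2$ such that the generator runs on $L(s)$ in time at most $2^{(\log_2s)^a}$ for all large $s$. For large $\ell$, take $s:=2^{\lfloor(\ell-2)^{1/a}\rfloor}$. The list then has at most $2^{\ell-2}$ members. The $\ell$-bit strings that are not prefixes of its members form at least $3/4$ of $\{0,1\}^\ell$, and they can be recognized in time $2^{O(\ell)}$. By the claim, no circuit of size at most $s$ recognizes them. This proves (c).

Assume (c). We use the following theorem on pseudorandom generators [1, 11, 14, 19]. Under (c), there is a deterministic algorithm which, given $M$, lists $M$-bit strings in time quasi-polynomial in $M$, so that every circuit $C$ of size at most $M$ accepts a fraction of their prefixes that is within $1/M$ of $\pi(C)$. Under the hardness bound $2^{\varepsilon\ell}$, the time is polynomial in $M$.

Let $\kappa=1/L$, and let $x$ belong to the set $X$ of Lemma 1. As a function of the input bits of the sampler, $D_A(x)$ is computable in time polynomial in $L$ and takes values in $[0,\lambda c(x)]$. Each set $\{D_A(x)>t\}$ is therefore recognized by a circuit of size polynomial in $L$. Take $M\ge22L^2$ to be a polynomial in $L$ that bounds all these sizes. Integration over $t$ gives

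$$
|\hat\Delta(x)-\Delta(x)|\le\lambda c(x)/M\le\eta\,c(x).
$$

By Lemma 1, the listed strings, truncated to $L$ bits, form a valid generator. This proves (b) and the last assertion. ∎

The reduction also gives unconditional negative results for particular generators. Suppose that the sample points $\xi^1,\dots,\xi^N\in\{0,1\}^\ell$ satisfy two linearly independent affine equations modulo 2. This is the case for the leading binary digits of any digital net in base 2 with at most $2^{\ell-2}$ points. A circuit of size $O(\ell)$ and depth $O(\log\ell)$ detects a violation of these equations. It has $\pi(C)=3/4$ and rejects all sample points. By Lemmas 2–4, there is an elementary instance of length polynomial in $\ell$ for which no optimal solution of (3) is $\kappa$-optimal, with $\kappa\ge\ell^{-O(1)}$.

## 5 Unit weights and continuous distributions

If we ask for the expected second stage cost, the weights and the sure elements can be eliminated as well. The construction also applies to uniformly distributed right-hand sides, the model of the #P-hardness results in [4, 8].

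**Proposition 2** *Within the time bounds of Lemma 2, the acceptance problem for a circuit of size $s$ reduces to computing either of the following quantities with additive error $s^{-O(1)}$:*

*(a) $\mathbb E[F_A(0)]$, where all weights equal 1, every element lies in at most three sets, and $A$ is uniformly distributed over all subsets of $U$;*

*(b) $\mathbb E[Q(\zeta)]$, where $\zeta$ is uniform on $[-1,1]^\ell$ and $Q(\zeta)$ is the optimal value of a linear second stage problem with fixed complete recourse and right-hand side affine in $\zeta$.*

**Proof.** (a) For the instance of section 3,

$$
\mathbb E[F_A(0)]=\mathbb E[\beta(\xi)]+1-\gamma+\gamma\pi(C).
$$

Divide its second stage weights by a power of two $B\le s^{O(1)}$ so that they lie in $(0,1]$. They become multiples of $2^{-b}$, where $2^b$ is polynomial in the size of the network. All variables may be restricted to $[0,1]$.

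Say that a set system with unit weights and a distinguished set $S$ *realizes* $\alpha\in[0,1]$ if every element lies in at most three sets and the cheapest fractional cover with $r_S=t$ costs $\text{const}+\alpha t$ for all $t\in[0,1]$. A single set with no elements realizes 1. From copies of a system realizing $\alpha$, with distinguished sets $S_1,S_2,\dots$, we obtain new systems by adding a new distinguished set $S$ and new elements.

- Take $j\le1/\alpha$ copies, and for each $i$ add an element lying in $S$ and $S_i$. It is optimal to take $r_{S_i}=1-t$, so this system realizes $1-j\alpha$.
- Take three copies, and add three elements lying in $\{S_1,S_3\}$, $\{S_2,S_3\}$ and $\{S_1,S_2,S\}$ respectively. The minimum of $r_{S_1}+r_{S_2}+r_{S_3}$ is $(3-t)/2$, so this system realizes $1-\alpha/2$.

The second operation, followed by the first with $j=1$, halves $\alpha$. Thus $2^{-b}$ is realized with $O(3^b)$ sets, and every multiple of it in $(0,1]$ with $O(6^b)$ sets.

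For each set of the instance, take a separate system realizing its scaled weight, and merge the set with the distinguished set of that system. Let all the new elements be sure. Now every weight is 1, and in every scenario the optimal value has changed by the same computable constant.

Finally, replace each sure element by $J$ copies, each present independently with probability $1/2$. If $m$ and $n$ denote the numbers of sets and elements before this replacement, the expectation changes by at most $mn2^{-J}$. Choose $J$ so that this is at most $\gamma/(24B)$. An estimate of the new expectation within $\gamma/(24B)$ then determines $\pi(C)$ within $1/12$.

(b) Consider the network of Lemma 2, with $\xi$ replaced by a variable $v\in[0,1]^\ell$. Let $P$ be the polytope of pairs $(v,y)$ with all coordinates in $[0,1]$ and with the following constraints: $y_g$ is at least the value of $g$ at a leaf, at least $y_a$ for each successor $a$ at a choice node, and at least $(y_a+y_b)/2$ at a chance node. Put $R:=24\ell/\gamma$ and

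$$
Q(\zeta):=\max_{(v,y)\in P}\{R\,\zeta^Tv-y_\varrho\}=\max_{v\in[0,1]^\ell}\{R\,\zeta^Tv-V(v)\}.
$$

Since $P$ is nonempty and bounded, the dual of this linear program is a second stage problem of the required form.

The function $V$ is 1-Lipschitz in the max-norm. Let $\xi_i:=1$ if $\zeta_i>0$ and $\xi_i:=0$ otherwise. If $|\zeta_i|\ge1/R$ for all $i$, the maximum is attained at $v=\xi$, and $Q(\zeta)=R\sum_i[\zeta_i]_+-V(\xi)$. This condition fails with probability at most $\ell/R=\gamma/24$, and the two sides never differ by more than 1. Hence

$$
\big|\,\mathbb E[Q(\zeta)]-R\ell/4+1-\gamma+\gamma\pi(C)\,\big|\le\gamma/24 .
$$

An estimate of $\mathbb E[Q(\zeta)]$ within $\gamma/24$ again determines $\pi(C)$ within $1/12$. ∎
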